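# The cluster order needed to resolve a rare event

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many coordinates a cluster basis must couple for a Galerkin approximation of a transition operator to resolve an exponentially rare event. The setting is Ginzburg–Landau dynamics on a periodic grid with $d$ sites, side $\ell$ and mesh $h$ in $D$ space dimensions. Let $g$ be the diagonal value of the lattice Green function. At inverse temperature $\beta\gtrsim g\log d$, the squared error of approximating a slow transition by $k$-cluster functions is $e^{-\Theta(\beta k/g)}$, until it reaches the transition rate. For a symmetric double well, the order needed to compute the rate to relative accuracy is bounded on a chain, is proportional to $\ell\log(2/h)$ in the plane, and is proportional to $\ell^{D-1}h^{2-D}$ for $D\ge3$. On a chain, a linear system of size polynomial in $\beta$ and $d$ therefore suffices. On large or fine grids with $D\ge2$, every fixed order overestimates the rate by an exponential factor.

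## 1. Introduction

Galerkin methods replace the transition operator of a Markov process by a matrix of time-lagged moments. Relaxation times, committor functions and reaction rates then follow from linear algebra [3, 4]. The main difficulty is the choice of basis, since a tensor-product basis has exponential size. Khoo, Wang and Yang [1] proposed cluster bases, whose elements depend on only a few coordinates. With two-cluster functions they computed the committor of a 50-site Ginzburg–Landau chain. Their analysis concerns the compression of the moment matrix, and leaves open whether the cluster space can represent a rare transition at all.

This is a question about relative accuracy. If the rate is $\nu=e^{-\beta\Gamma}$, the squared approximation error has to be comparable to $\nu$. Existing dimension-free results assume rapid mixing. Khoo, Li, Wang and Yang [2] approximate local observables by connected clusters under a spectral gap. Chandrasekaran, Gaitonde, Moitra and Vasilyan [5] obtain low-degree approximations under a Poincaré inequality for all pinnings. Their constants deteriorate as the gap closes. The theory of Markov state models [6] allows metastability, but takes the projection error as an input. Eyring–Kramers formulas for Ginzburg–Landau models [7, 8, 9] describe the limit $\beta\to\infty$ on a fixed domain and do not address the choice of basis.

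### 1.1. Our contribution

We prove matching upper and lower bounds on the cluster order. All constants are independent of the temperature, the mesh and the size of the domain.

1. **A two-sided approximation law.** Let $\mathcal V_k$ be the space of $k$-cluster functions and $\mathcal E$ the Dirichlet form. For $\beta\gtrsim g\log d$, $k$ above a constant, and every bounded $f$,
$$e^{-C\beta k/g}\operatorname{Var}(f)\le \operatorname{dist}(f,\mathcal V_k)^2+\mathcal E(f)\le C\mathcal E(f)+e^{-c\beta k/g}\|f\|_\infty^2 .$$
Each additional coordinate in a cluster thus resolves a barrier height of about $1/g$, the capacity of one site (Theorem 4.3).

2. **Relative accuracy without a reaction coordinate.** With order $k\gtrsim 1+g\Gamma$ and lag $t$, the committor scheme of [1] yields the rate with relative error $O(1/t)$. For a double-well chain, a bounded order and $(\beta d)^{O(1)}$ basis functions suffice, even when $d$ is exponentially large in $\beta$ (Theorem 5.3(a)).

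3. **Failure of fixed order beyond chains.** For a symmetric double well, an order below $cg\ell^{D-1}$ gives an exponentially wrong rate, whatever univariate functions are used. In particular, two-cluster bases fail on large or fine grids in two and three space dimensions (Corollary 5.2 and Theorem 5.3(b)).

As in the analysis in [1], moments are taken to be exact. The results concern the Galerkin space and do not bound the cost of sampling.

The proofs use several known ideas. Convexification by sparse pinning is the crushed ice effect [10], and our treatment of marginals follows the two-scale method [11]. Lemma 4.1 is modelled on the interpolation formulas of cluster expansions [12]. We also use chessboard estimates [13] and the Maurey–Pisier rotation [14].

### 1.2. Organization

Section 2 introduces the model. Section 3 constructs the ingredients of the approximation, and Section 4 proves the approximation law. Section 5 applies it to time scales and committors, and Section 6 concludes. Two longer proofs are in the appendices.

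## 2. Preliminaries

### 2.1. Ginzburg–Landau dynamics

Let $\ell\ge4$ and $h\le1$ be powers of two. Put $\Lambda=(h\mathbb Z/\ell\mathbb Z)^D$ and $d=|\Lambda|$. For $x,y\in\mathbb R^\Lambda$, write $\int x=h^D\sum_ix_i$ and $(x,y)=\int xy$. The corresponding norms are $\|x\|_1$ and $\|x\|_2$, and $\operatorname{vol}(S)=h^D|S|$. Distances and gradients in $\mathbb R^\Lambda$ refer to $(\cdot,\cdot)$.

Let $\Delta_h$ be the nearest-neighbor Laplacian, $Q=I-\Delta_h$, and $(x,y)_Q=(x,Qy)$. The potential is
$$V(x)=\tfrac12(x,-\Delta_hx)+\int W(x)=\tfrac12\|x\|_Q^2+\int U(x),\qquad U(u)=W(u)-\tfrac12u^2 .$$

**Assumption 2.1.** The function $W\ge0$ is $C^2$. Its set $Z$ of zeros, called wells, is finite and nonempty, and $W''>0$ on $Z$. Moreover $|U'|,|U''|\le K$ for some $K\ge1$.

We call $W$ a *symmetric double well* if it is even and $Z=\{\pm1\}$. An example is $(1-u^2)^2/4$ on a bounded interval, continued with quadratic growth. Up to rescaling, this continuation and the boundary conditions, the case $D=1$ is the model of [1].

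The Langevin dynamics
$$\mathrm dX_t=(\Delta_hX_t-W'(X_t))\,\mathrm dt+\sqrt{2/(\beta h^D)}\,\mathrm dB_t$$
is reversible for $\rho\propto e^{-\beta V}$. We write $\mathcal P_t$ for its transition operator, $\langle\cdot\rangle$ for the $\rho$-mean, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_\rho$ for the inner product and norm of $L^2(\rho)$. The Dirichlet form is $\mathcal E(f)=\beta^{-1}\langle\|\nabla f\|_2^2\rangle$, with domain $H^1(\rho)$. Positive constants $c,C$ depend only on $W$ and $D$ and may change from line to line.

We use three standard facts [15].

- If a density $e^{-\Psi}$ on a convex set has $\operatorname{Hess}\Psi\ge a>0$, then $\operatorname{Var}f\le a^{-1}\mathbb E|\nabla f|^2$.
- Perturbing $\Psi$ by a function of oscillation $b$ multiplies this constant by at most $e^b$.
- An $L$-Lipschitz function $F$ of a standard Gaussian vector satisfies $\mathbb Ee^{F-\mathbb EF}\le e^{L^2/2}$.

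### 2.2. Cluster basis

Let $\mathcal V_k$ be the span of all functions in $L^2(\rho)$ that depend on at most $k$ coordinates. The lower bounds hold for this whole space.

For the upper bounds, cut $\mathbb R$ into *fine intervals* at the multiples of $1/(\beta d)$ lying in $[-k,k]$. Let $\mathcal V_k^\circ\subset\mathcal V_k$ be spanned by products of at most $k$ indicators $\mathbf 1\{x_i\in I\}$ of fine intervals. Then
$$\dim\mathcal V_k^\circ\le(Ck\beta d^2)^k\qquad(\beta\ge1).$$
This basis does not depend on $W$.

### 2.3. Capacity of a set of sites

Define $G_j=G(\cdot,j)$ by $(G_j,x)_Q=x_j$. Then $G\ge0$ and $\int G_j=1$. The Fourier series of $G$ gives, uniformly in $\ell$,
$$g:=G(j,j)\asymp\begin{cases}1,&D=1,\\ \log(2/h),&D=2,\\ h^{2-D},&D\ge3.\end{cases}$$
Our low-temperature condition is
$$\beta\ge C_0\,g\log d,\tag{LT}$$
where $C_0=C_0(W,D)$ is large and is chosen after the other constants. Since $c\le g\le Cd$, this condition implies that $\beta$ is large and that $\log(\beta d)\le C\beta/g$.

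For $S\subset\Lambda$, let $H_S$ be the $Q$-orthogonal projection onto $\operatorname{span}\{G_a:a\in S\}$. Its kernel consists of the configurations vanishing on $S$, and
$$(H_Sx)_i=\sum_{a\in S}p_i^S(a)\,x_a .$$
Here $p_i^S(a)$ is the probability that the walk with generator $\Delta_h$, started at $i$ and killed at rate one, first enters $S$ at $a$. Put $\operatorname{cap}(S)=\|H_S1\|_Q^2$, and let $\gamma\propto e^{-\beta\|x\|_Q^2/2}$ be the Gaussian reference measure.

**Lemma 2.2.**

(a) $H_S1=\sum_ae_aG_a$, where $e_a=\int p^S_\cdot(a)\in[0,1/g]$. Hence $\operatorname{cap}(S)\le|S|/g$.

(b) $\|z\|_1\le\operatorname{cap}(S)^{1/2}\|z\|_Q$ for $z$ in the range of $H_S$.

(c) If $F$ depends only on $x_S$, then $\langle|F|\rangle\le e^{K^2\beta\operatorname{cap}(S)}(\mathbb E_\gamma F^2)^{1/2}$.

*Proof.* Since $Q1=1$, the coefficient of $G_a$ is $(H_S1,\mathbf 1_a)_Q=\int H_S\mathbf 1_a=e_a\ge0$. Evaluating $H_S1$ at $a$ gives $e_ag\le1$, and $\operatorname{cap}(S)=\sum_ae_a$. For (b),
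$$\|z\|_1\le\int H_S|z|=(H_S1,|z|)_Q\le\operatorname{cap}(S)^{1/2}\|z\|_Q .$$
For (c), the vectors $z=H_Sx$ and $y=x-z$ are independent under $\gamma$. The density of the $\rho$-law of $z$ relative to its $\gamma$-law is proportional to $\mathbb E_y\,e^{-\beta\int U(z+y)}$. By (b), its logarithm is $K\sqrt{\beta\operatorname{cap}(S)}$-Lipschitz in standard Gaussian coordinates. Gaussian concentration and Jensen's inequality bound its $L^2(\gamma)$ norm by $e^{K^2\beta\operatorname{cap}(S)}$. ∎

**Lemma 2.3.** Let $\beta\ge1$, $\zeta\in\mathbb R^\Lambda$ and $f\in H^1(\rho)$.

(a) $\langle e^{\beta(\zeta,x)_Q}\rangle\le\exp\big(\tfrac\beta2\|\zeta\|_Q^2+K\beta\|\zeta\|_1\big)$.

(b) $\langle|F(\cdot+\zeta)|\rangle\le e^{K\beta\|\zeta\|_Q^2}\|F\|_\rho$ for every $F\in L^2(\rho)$.

(c) $\langle\|x\|_Q^2f^2\rangle\le4K^2d\,\|f\|_\rho^2+8\mathcal E(f)$.

*Proof.* Part (a) follows from the substitution $x\mapsto x+\zeta$. For (b), the inequality
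$$V(x)+V(x-2\zeta)-2V(x-\zeta)\le2K\|\zeta\|_Q^2$$
bounds the $L^2(\rho)$ norm of the shifted density. For (c), integration by parts gives
$$\beta\langle(x,\nabla V)f^2\rangle=d\langle f^2\rangle+2\langle f\,(x,\nabla f)\rangle .$$
Now use $(x,\nabla V)\ge\frac34\|x\|_Q^2-K^2d$ and $2f\,(x,\nabla f)\le\frac\beta4\|x\|_2^2f^2+\frac4\beta\|\nabla f\|_2^2$. ∎

With $R^2=80K^2d$, part (c) gives
$$\|f\,\mathbf 1_{\{\|x\|_Q>R\}}\|_\rho^2\le\tfrac1{20}\|f\|_\rho^2+\mathcal E(f).\tag{2.1}$$

## 3. Construction of low-order approximations

### 3.1. Overview

The construction has two steps.

1. We fix $O(g)$ *anchor* sites per unit volume. Given their values, the potential is convex in the other coordinates. The number of anchors still grows with the volume.
2. At low temperature, the marginal potential of the anchors is convex away from a few defects. Only a small set of anchors, chosen according to the defects, needs to be resolved accurately.

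In Section 4, inclusion–exclusion combines these choices into one cluster function.

### 3.2. Reduction to anchor sites

**Lemma 3.1.** Let $0<\epsilon\le1/(2K)$. There is a sublattice $\Lambda_0$ of spacing $s\in[h,1]$ such that, with $H=H_{\Lambda_0}$,
$$s^{-D}\le Cg/\epsilon,\qquad 1-H1\le\epsilon,\qquad\sum_{a\in\Lambda_0}G_a\le2s^{-D}.$$
Write $x=z+y$ with $z=Hx$. For every $\beta>0$,
$$\operatorname{Var}(f\mid z)\le\frac{2\epsilon}\beta\,\mathbb E[\|\nabla f\|_2^2\mid z],\qquad|\mathbb E[y_i\mid z]|\le K\epsilon,\qquad\operatorname{Var}(y_i\mid z)\le\frac{2g}\beta .\tag{3.1}$$

*Proof.* For dyadic $s$, summing the Fourier series of $G$ over the sublattice gives $\sum_aG(i,a)=s^{-D}(1+\vartheta_i)$, where
$$|\vartheta_i|\le\vartheta_0\le Cs^2\sum_{j\in\mathbb Z^D,\ 0<|j|_\infty\le s/(2h)}|j|^{-2}\le Cs^Dg .$$
Thus $(H1)_i=(1+\vartheta_i)/(1+\vartheta_0)\ge1-2\vartheta_0$. Take the largest dyadic $s\in[h,1]$ with $2\vartheta_0\le\epsilon$. It exists because $\vartheta_0=0$ when $s=h$, and maximality gives $s^{-D}\le Cg/\epsilon$.

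The inverse of $Q$ with zero boundary values on $\Lambda_0$ is symmetric and has nonnegative entries. Its row sums are $1-H1\le\epsilon$. Hence $\|y\|_2^2\le\epsilon\|y\|_Q^2$, and the Hessian of $V$ in $y$ is at least $\frac12\|\cdot\|_Q^2\ge\frac1{2\epsilon}\|\cdot\|_2^2$. This proves both variance bounds. Finally, integration by parts gives $Q\,\mathbb E[y\mid z]=-\mathbb E[U'(x)\mid z]$ off $\Lambda_0$, which bounds the mean. ∎

### 3.3. Pinning the defects

Fix $\eta,\alpha\in(0,\frac12]$ so that distinct wells are more than $16\eta$ apart and $W''\ge4\alpha$ within distance $8\eta$ of $Z$. Fix a small $\epsilon=\epsilon(W,D)$ with $K\epsilon\le\eta$ and $2K^2\epsilon\le\alpha$; Appendix A imposes one more smallness condition. Write $p=p^{\Lambda_0}$. List the anchors as $a_1,a_2,\dots$ along a nearest-neighbor Hamiltonian path of the sublattice.

**Lemma 3.2 (Defects are rare).** Under (LT), there is a function $N\ge0$ with $\langle e^{c\beta N/g}\rangle\le2$ such that every $x$ satisfies the following.

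(i) For all but $CN(x)$ indices $j$, the values $x_{a_j}$ and $x_{a_{j+1}}$ lie within $\eta$ of a common well.

(ii) The set $\mathcal D(x)=\{i:\operatorname{dist}((Hx)_i,Z)>3\eta\}$ has volume at most $CN(x)/g$.

(iii) $|x_a|\le K+1+N(x)$ for all anchors $a$.

The proof is in Appendix A. The next lemma shows that resolving $O(N)$ anchors removes all slow directions.

**Lemma 3.3.** Assume (LT). Let $\mathcal C=\{x:x_a\in I_a\text{ for all }a\in\Lambda_0\}$, where the $I_a$ are intervals of length at most $3\eta$, and let $x^*\in\mathcal C$. There is $S\subset\Lambda_0$ with $|S|\le CN(x^*)$ such that
$$\operatorname{Var}(f\mid\mathcal C')\le C\beta^{-1}\,\mathbb E[\|\nabla f\|_2^2\mid\mathcal C']$$
for all $f\in H^1(\rho)$ and every subcell $\mathcal C'$ obtained by shrinking each $I_a$, $a\in S$, to length at most $1/(\beta d)$.

*Proof.* **Step 1: the marginal Hessian.** Let $e^{-\beta\bar V}$ be the marginal density of $z$, and let $\mathcal D=\mathcal D(x^*)$. For $\zeta$ in the range of $H$,
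$$\partial_\zeta^2\bar V=(\zeta,-\Delta_h\zeta)+\int\mathbb E[W''(x)\mid z]\,\zeta^2-\beta\operatorname{Var}\big((U'(x),\zeta)\mid z\big).$$
By (3.1), the subtracted term is at most $2\epsilon K^2\|\zeta\|_2^2\le\alpha\|\zeta\|_2^2$. On $\mathcal C$ we have $|z_i-(Hx^*)_i|\le3\eta$, so $\operatorname{dist}(z_i,Z)\le6\eta$ for $i\notin\mathcal D$. At such sites, (3.1) and Chebyshev's inequality give $\mathbb E[W''(x_i)\mid z]\ge3\alpha$. At all sites $W''\ge-K$. Using also $\zeta_i^2\le\sum_ap_i(a)\zeta_a^2$, we obtain
$$\partial_\zeta^2\bar V\ge2\alpha\|\zeta\|_Q^2-3K\sum_a\mu_a\zeta_a^2,\qquad\mu_a=\int_{\mathcal D}p_\cdot(a).\tag{3.2}$$

**Step 2: choice of $S$.** Let $G^S\ge0$ be the Green function with zero boundary values on $S$. Put $\Phi(S)=\sum_{a,b}\mu_a\mu_bG^S(a,b)$ and $\epsilon'=\alpha/(6K)$. Since $\mu_a\le e_a$, we have $\sum_b\mu_bG_b\le H1\le1$. Therefore $\Phi(\emptyset)\le\sum_a\mu_a\le\operatorname{vol}(\mathcal D)$.

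Start from $S=\emptyset$. As long as some anchor $a$ has $\sum_bG^S(a,b)\mu_b>\epsilon'$, add it to $S$. The identity
$$G^{S\cup\{a\}}(i,j)=G^S(i,j)-\frac{G^S(i,a)\,G^S(a,j)}{G^S(a,a)}$$
shows that each step lowers $\Phi$ by at least $\epsilon'^2/g$. The procedure thus stops with $|S|\le g\operatorname{vol}(\mathcal D)/\epsilon'^2\le CN(x^*)$.

At that point the nonnegative matrix $(G^S(a,b)\mu_b)$ has row sums, and hence spectral radius, at most $\epsilon'$. Thus $\sum_a\mu_a\zeta_a^2\le\epsilon'\|\zeta\|_Q^2$ whenever $\zeta$ vanishes on $S$. For general $\zeta$, apply this to $\zeta-H_S\zeta$ and use $|H_S\zeta|\le\max_{a\in S}|\zeta_a|$. With (3.2), this gives
$$\partial_\zeta^2\bar V\ge\alpha\|\zeta\|_2^2-6Kd\sum_{a\in S}\zeta_a^2 .$$

**Step 3: the Poincaré inequality.** Fix $x'\in\mathcal C'$. Adding $3Kd\sum_{a\in S}(z_a-x_a')^2$ makes $\bar V$ $\alpha$-convex on the subcell and changes $\beta\bar V$ by at most $3K$. So $z$, conditioned on $\mathcal C'$, has Poincaré constant at most $C/\beta$. For $\bar f=\mathbb E[f\mid z]$,
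$$\partial_\zeta\bar f=\mathbb E[\partial_\zeta f\mid z]-\beta\operatorname{Cov}\big(f,(U'(x),\zeta)\mid z\big).$$
By (3.1), $|\partial_\zeta\bar f|^2\le4\|\zeta\|_2^2\,\mathbb E[\|\nabla f\|_2^2\mid z]$. The law of total variance and (3.1) complete the proof. ∎

## 4. Theoretical results

### 4.1. A Poincaré inequality for cluster functions

The lower bound rests on the following observation. The values of a cluster function beyond a barrier are determined by its derivatives at points that can be reached at small energy cost.

For distinct sites $\mathbf i=(i_1,\dots,i_r)$ and $s\in[0,1]^r$, put $H_0=0$, $H_l=H_{\{i_1,\dots,i_l\}}$, $\sigma_0=1$, $\sigma_l=s_1\cdots s_l$, and
$$T_{\mathbf i,s}=\sum_{l=1}^r\sigma_l(H_l-H_{l-1}).$$

**Lemma 4.1.** Let $F$ be a sum of smooth functions of at most $k$ coordinates. Then
$$F(0)-F(x)=\sum_{r=1}^k(-1)^r\sum_{\mathbf i}\int_{[0,1]^r}\Big[\prod_{l=1}^r\sigma_{l-1}(x-H_{l-1}x)_{i_l}\Big](\partial_{i_1}\cdots\partial_{i_r}F)(x-T_{\mathbf i,s}x)\,\mathrm ds.\tag{4.1}$$
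Moreover, for every $\varphi\in L^2(\rho)$ and $s\in[0,1)^r$,
$$\|\varphi\circ(I-T_{\mathbf i,s})\|_\rho\le e^{K^2\beta r/(4g)}\prod_{l=1}^r(1-s_l)^{-1/2}\,\|\varphi\|_\rho.\tag{4.2}$$

*Proof.* Let $\tilde F(y)=F(x-y)$, $T=T_{\mathbf i,s}$ and $y_r=Tx+\sigma_r(I-H_r)x$. For $r=0$ this means $T=0$ and $y_0=x$. Along the segment from $Tx$ to $y_r$, the coordinates $i_1,\dots,i_r$ are constant. The point of this segment with parameter $s_{r+1}$ equals $y_{r+1}$, whichever new site $i_{r+1}$ is appended. Hence
$$\partial_{\mathbf i}\tilde F(y_r)=\partial_{\mathbf i}\tilde F(Tx)+\sum_{i_{r+1}\notin\mathbf i}\int_0^1\sigma_r(x-H_rx)_{i_{r+1}}\,\partial_{i_{r+1}}\partial_{\mathbf i}\tilde F(y_{r+1})\,\mathrm ds_{r+1}.$$
Iterate from $r=0$. Derivatives in $k+1$ distinct coordinates vanish, which proves (4.1).

The operators $H_l-H_{l-1}$ are mutually $Q$-orthogonal projections of rank one. Thus $z=Tx$ satisfies $\|z\|_Q\le\|H_rx\|_Q$ and $\|x-z\|_Q^2\le\|x\|_Q^2-\|z\|_Q^2$. By Lemma 2.2,
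$$V(x-z)-V(x)\le-\tfrac12\|z\|_Q^2+K\sqrt{r/g}\,\|z\|_Q\le\frac{K^2r}{2g}.$$
Also $\det(I-T)=\prod_l(1-\sigma_l)\ge\prod_l(1-s_l)$. A change of variables gives (4.2). ∎

For boundary value problems we need the resulting inequality on a subdomain. Given an open set $\mathcal O\subset\mathbb R^\Lambda$, let
$$\Omega_k=\Big\{x:\ \|x\|_Q\le2R,\quad\operatorname{dist}(x,\mathcal O^c)>\frac1{\beta d}+\max_{|S|\le k}\|H_Sx\|_Q\Big\}.$$

**Lemma 4.2.** Let $\beta,k\ge1$, $f\in H^1(\rho)$ and $v\in\mathcal V_k$. Put $\Xi^2=\mathcal E(f)+\|(f-v)\mathbf 1_{\mathcal O}\|_\rho^2$. There is a number $f_0$ such that
$$\|(f-f_0)\mathbf 1_{\Omega_k}\|_\rho\le(\beta d)^{Ck}e^{K^2\beta k/(4g)}\,\Xi .$$

*Proof.* Choose $\omega=(\beta d)^{-C}$ so small that every $\zeta\in[-\omega,\omega]^\Lambda$ satisfies $\|\zeta\|_Q\le1/(\beta d)$, and $\beta|V(x-\zeta)-V(x)|\le1$ whenever $\|x\|_Q\le2R$. For such $\zeta$, a change of variables and integration along a segment give
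$$\|(v(\cdot-\zeta)-f)\mathbf 1_{\Omega_0}\|_\rho\le C\|(v-f)\mathbf 1_{\mathcal O}\|_\rho+C\|\zeta\|_2\sqrt{\beta\mathcal E(f)}\le C\Xi .$$
Let $\phi$ be a product mollifier at scale $\omega$ supported in this cube. Then $F=v*\phi$ satisfies the hypothesis of Lemma 4.1. For $r\ge1$ distinct sites, $\partial_{\mathbf i}\phi$ has integral zero and $L^1$ norm at most $(C/\omega)^r$. Therefore
$$\|(F-f)\mathbf 1_{\Omega_0}\|_\rho\le C\Xi,\qquad\|\mathbf 1_{\Omega_0}\partial_{\mathbf i}F\|_\rho\le(\beta d)^{Cr}\Xi .$$
For $x\in\Omega_k$, every evaluation point in (4.1) lies in $\Omega_0$, and each factor in the bracket is at most $2R\sqrt g$ in absolute value. There are at most $d^r$ choices of $\mathbf i$, and $\int_0^1(1-s)^{-1/2}\mathrm ds=2$. Minkowski's inequality and (4.2) now give the claim with $f_0=F(0)$. ∎

### 4.2. Main result

**Theorem 4.3.** Under Assumption 2.1, the following hold for all $\ell$, $h$ and $f\in H^1(\rho)$, with distances taken in $L^2(\rho)$.

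(a) For all $\beta\ge1$ and $k\ge1$,
$$\operatorname{Var}(f)\le(\beta d)^{Ck}e^{K^2\beta k/(2g)}\big(\mathcal E(f)+\operatorname{dist}(f,\mathcal V_k)^2\big).$$
Under (LT), the prefactor is at most $e^{C\beta k/g}$.

(b) Under (LT), for all $k\ge C_0$,
$$\operatorname{dist}(f,\mathcal V_k^\circ)^2\le C\mathcal E(f)+e^{-c\beta k/g}\|f\|_\infty^2 .$$

(c) For all $\beta>0$ and $k\ge C_0g\ell^D$,
$$\operatorname{dist}(f,\mathcal V_k)^2\le\frac{Cg\ell^D}k\,\mathcal E(f).$$

We make two remarks before the proof.

1. Suppose $0\le f\le1$, $\operatorname{Var}(f)\asymp1$ and $\mathcal E(f)=e^{-\beta\Gamma}$. By (a) and (b), the squared error reaches the size of $\mathcal E(f)$ at an order comparable to $1+g\Gamma$. No assumption on saddle points or transition channels is needed.
2. For $1\le\beta\le C_0g\log d$, the prefactor in (a) is $d^{O(k)}$. Condition (LT) therefore marks where cluster bases begin to represent time scales longer than a fixed power of $d^k$.

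*Proof.* For (a), use Lemma 4.2 with $\mathcal O=\mathbb R^\Lambda$ and apply (2.1) to $f-f_0$. For (c), take $\epsilon=Cg\ell^D/k$ in Lemma 3.1, so that $|\Lambda_0|\le k$, and approximate $f$ by $\mathbb E[f\mid z]$.

For (b), merge the bounded fine intervals into *coarse intervals* of length at most $3\eta$, so that each $[w-\eta,w+\eta]$ with $w\in Z$ lies in one of them. Keep the two unbounded intervals. Let $u_j(x)$ be the coarse interval containing $x_{a_j}$. A sequence $u=(u_j)$ of intervals defines a cell $\{x:u(x)=u\}$ and a set of jumps $J(u)=\{j:u_j\ne u_{j+1}\}$.

Call $u$ *admissible* if its cell contains a point with $N\le c_1k$, and put $n=\lfloor k/4\rfloor$. For a small constant $c_1$, Lemma 3.2 shows that an admissible $u$ uses only bounded intervals and has $|J(u)|\le n$. Lemma 3.3 supplies a set $S(u)$ with $|S(u)|\le k/4$.

Split the cell according to the fine intervals containing $x_a$, $a\in S(u)$. Let $F_u(x_{S(u)})$ be the mean of $f$ on the corresponding subcell, and zero if there is no such subcell. Let $\chi_u(x)$ be the indicator that $u(x)$ agrees with $u$ at position $1$ and at positions $j,j+1$ for all $j\in J(u)$. With $\xi_j(x)=\mathbf 1\{u_j(x)\ne u_{j+1}(x)\}$, define
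$$v=\sum_{u\text{ admissible}}F_u\,\chi_u\sum_{\substack{J'\cap J(u)=\emptyset\\|J'|\le n-|J(u)|}}(-1)^{|J'|}\prod_{j\in J'}\xi_j .$$
Each term involves at most $k/4+1+2n\le k$ coordinates, so $v\in\mathcal V_k^\circ$.

Suppose $u(x)$ is admissible. If $\chi_u(x)=1$, then $J(u)\subset J(u(x))$, and the nonzero terms of the inner sum run over all subsets of $J(u(x))\setminus J(u)$. That sum vanishes unless the two jump sets coincide, in which case $u=u(x)$. Thus $v$ equals the mean of $f$ on each subcell of each admissible cell. By Lemma 3.3, these cells contribute at most $C\mathcal E(f)$ to $\|f-v\|_\rho^2$.

For arbitrary $x$ and a given jump set, at most one $u$ has $\chi_u(x)=1$. Hence $|v|\le(2d+1)^n\|f\|_\infty$. The remaining cells lie in $\{N>c_1k\}$, so they contribute at most
$$8(2d+1)^{2n}e^{-cc_1\beta k/g}\|f\|_\infty^2 .$$
Condition (LT) absorbs the prefactor. ∎

## 5. Applications

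### 5.1. Time scales of the transition moment matrix

We first identify the barrier of a symmetric double well. The surface order below is classical for the Ising model [16]. We need it uniformly in the mesh, and give a proof in Appendix B.

**Lemma 5.1.** Let $W$ be a symmetric double well and assume (LT).

(a) For independent $X,Y\sim\rho$ and $f\in H^1(\rho)$,
$$(\mathbb E|f(X)-f(Y)|)^2\le e^{C\beta\ell^{D-1}}\mathcal E(f).$$

(b) There is $f_*$ with values in $[0,1]$, $\operatorname{Var}(f_*)\ge\frac18$ and $\mathcal E(f_*)\le e^{-c\beta\ell^{D-1}}$. It equals $0$ and $1$ on the balls of radius $\ell^{D/2}/2$ around the constant configurations $-1$ and $1$, respectively.

Let $\mathcal V=\operatorname{span}\{\psi_i\}$ be a finite-dimensional space containing the constants. Its transition moment matrix is $M^t(i,j)=\langle\psi_i,\mathcal P_t\psi_j\rangle$. The second eigenvalue of the pencil $(M^t,M^0)$ is $1-\operatorname{gap}_t(\mathcal V)$, where
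$$\operatorname{gap}_t(\mathcal V)=\inf_{v\in\mathcal V\text{ nonconstant}}\frac{\langle v,(I-\mathcal P_t)v\rangle}{\operatorname{Var}(v)} .$$

**Corollary 5.2.** Let $W$ be a symmetric double well, assume (LT), and let $t\ge1$. If $\mathcal V\subset\mathcal V_k$, then $\operatorname{gap}_t(\mathcal V)\ge e^{-C\beta k/g}$. If $k\ge C_0$, then
$$\operatorname{gap}_t(\mathcal V_k^\circ)\le t\,e^{-c\beta\min(k/g,\ \ell^{D-1})}.$$

*Proof.* For $\lambda\ge0$ and $t\ge1$,
$$\lambda e^{-2\lambda}+(1-e^{-\lambda})^2\le2(1-e^{-\lambda t}).\tag{5.1}$$
So $f=\mathcal P_1v$ satisfies $\mathcal E(f)+\|f-v\|_\rho^2\le2\langle v,(I-\mathcal P_t)v\rangle$. The lower bound follows from Theorem 4.3(a) and $\operatorname{Var}(v)\le2\operatorname{Var}(f)+2\|f-v\|_\rho^2$.

For the upper bound, let $v$ approximate $f_*$ as in Theorem 4.3(b). Then $\operatorname{Var}(v)\ge\frac1{16}$ and $\langle v,(I-\mathcal P_t)v\rangle\le2t\mathcal E(f_*)+2\|f_*-v\|_\rho^2$. ∎

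### 5.2. Boundary value problem: committor and rate

Let $A,B\subset\mathbb R^\Lambda$ be disjoint closures of bounded smooth open sets. Put $\mathcal O=(A\cup B)^c$, and let $\tau$ be the entrance time into $A\cup B$. The committor is $q(x)=\mathbb P_x(X_\tau\in B)$. It minimizes $\mathcal E$ among functions equal to $0$ on $A$ and $1$ on $B$. The rate $\nu=\mathcal E(q)$ is the mean number of transitions from $A$ to $B$ per unit time [17].

The scheme of [1, 4] finds $q_{\mathcal V}\in\mathbf 1_B+\mathbf 1_{\mathcal O}\mathcal V$ such that
$$\langle\psi,\ \mathcal P_{t\wedge\tau}q_{\mathcal V}-q_{\mathcal V}\rangle=0\qquad\text{for all }\psi\in\mathbf 1_{\mathcal O}\mathcal V,$$
where $\mathcal P_{t\wedge\tau}f(x)=\mathbb E_xf(X_{t\wedge\tau})$. Let $\mathcal P_t^{\mathcal O}$ be the killed semigroup and $a_t(e)=\langle e,(I-\mathcal P_t^{\mathcal O})e\rangle$. Since $\mathcal P_{t\wedge\tau}q=q$, the function $\mathbf 1_{\mathcal O}q_{\mathcal V}$ is the $a_t$-orthogonal projection of $\mathbf 1_{\mathcal O}q$ onto $\mathbf 1_{\mathcal O}\mathcal V$.

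We read off the rate by a finite-lag formula of the type used in [4, 18]. Let $n_t$ count the transitions from $A$ to $B$ contained in $[0,t]$ for the stationary process, and let $b(x)=\mathbf 1_{\mathcal O}(x)\,\mathbb P_x(\tau\le t,X_\tau\in B)$. A transition ending in $[0,t]$ is either counted by $n_t$ or in progress at time zero. Reversibility therefore gives $t\nu=\mathbb En_t+\langle1-q,b\rangle$. Define
$$\nu_{\mathcal V}=t^{-1}\big(\mathbb En_t+\langle1-q_{\mathcal V},b\rangle\big),$$
which uses only trajectories of length $t$. Since $b=(I-\mathcal P_t^{\mathcal O})\mathbf 1_{\mathcal O}q$, orthogonality gives
$$0\le t(\nu_{\mathcal V}-\nu)=a_t(q-q_{\mathcal V})\le\operatorname{dist}(q,\mathcal V)^2.\tag{5.2}$$

**Theorem 5.3.** Assume (LT), and write $\nu=e^{-\beta\Gamma}$.

(a) If $k\ge\max(C_0,Cg\Gamma)$ and $\mathcal V\supset\mathcal V_k^\circ$, then for every $t>0$,
$$1\le\frac{\nu_{\mathcal V}}\nu\le1+\frac Ct .$$
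If $W$ is a symmetric double well and $\rho(A),\rho(B)\ge e^{-\beta}$, then $\Gamma\le C\ell^{D-1}$.

(b) Let $W$ be a symmetric double well. Let $A,B$ be the balls of radius $r$ around $-1$ and $1$, with $r^2\le c\ell^{D-1}$ and $\rho(A)\ge\frac14$. If $\mathcal V\subset\mathcal V_k$ and $1\le k\le cg\ell^{D-1}$, then for every $t\ge1$,
$$\frac{\nu_{\mathcal V}}\nu\ge\frac{e^{c\beta\ell^{D-1}}}t .$$

For fixed $r$, $\ell$ and $h$, the mass condition in (b) holds for all large $\beta$. Up to constants, the required order for a symmetric double well is therefore as follows.

| Space dimension | Cluster order |
|---|---|
| $D=1$ | $1$ |
| $D=2$ | $\ell\log(2/h)$ |
| $D\ge3$ | $\ell^{D-1}h^{2-D}$ |

*Proof.* Part (a) follows from (5.2) and Theorem 4.3(b) with $f=q$. The bound on $\Gamma$ follows from Lemma 5.1(a), since $\mathbb E|q(X)-q(Y)|\ge\rho(A)\rho(B)$.

For (b), write $q_{\mathcal V}=\mathbf 1_B+\mathbf 1_{\mathcal O}v$ and $e=q_{\mathcal V}-q$. The function $f=q+\mathcal P_1^{\mathcal O}e$ lies in $H^1(\rho)$ and equals $0$ on $A$ and $1$ on $B$. By (5.1), the quantity in Lemma 4.2 satisfies
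$$\Xi^2\le2\nu+4a_t(e)\le4t\nu_{\mathcal V}.$$
Let $f_0$ be the number given by that lemma.

Under $\gamma$, the variable $\beta\|H_Sx\|_Q^2$ is chi-squared with $|S|$ degrees of freedom. Take $M=C\sqrt{k/g}$ with $C$ large. Lemma 2.2(c) and a union bound give
$$\rho\Big(\max_{|S|\le k}\|H_Sx\|_Q>M\Big)\le(d+1)^k\,e^{K^2\beta k/g}\,2^{k/4}e^{-\beta M^2/8}\le\tfrac1{20}.$$
Let $A'$ be the subset of $A$ on which this maximum is at most $M$ and $\|x\|_Q\le R$. By (2.1), $\rho(A')\ge\frac18$.

Put $L=4r+2M+3/(\beta d)$, and let $\zeta$ be the constant configuration $-L\ell^{-D/2}$. For small $c$ we have $\|\zeta\|_Q=L\le R$, and $\|H_S\zeta\|_Q\le L/2$ whenever $|S|\le k$. For $x\in A$, the distance from $x+\zeta$ to $A\cup B$ is at least $L-2r$. It follows that $A'+\zeta\subset\Omega_k$.

On $A'$ we have $|f_0|\le|f(x+\zeta)-f_0|+|f(x+\zeta)-f(x)|$. Integrating and using Lemma 2.3(b),
$$\tfrac18|f_0|\le e^{K\beta L^2}\Big(\|(f-f_0)\mathbf 1_{\Omega_k}\|_\rho+L\sqrt{\beta\mathcal E(f)}\Big)\le e^{C\beta(r^2+k/g)}\,\Xi .$$
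The same argument on $B$, with shift $-\zeta$, bounds $|1-f_0|$. Adding the two bounds gives $t\nu_{\mathcal V}\ge e^{-C\beta(r^2+k/g)}$. Since $\nu\le\mathcal E(f_*)$, Lemma 5.1(b) gives the claim when the constant $c$ in the hypotheses is small enough. ∎

## 6. Conclusion

For Ginzburg–Landau dynamics, the cluster order needed to resolve a rare event is the barrier height divided by the capacity of one site. On a chain both quantities are of order one, so cluster bases avoid the curse of dimensionality. In higher space dimensions, barriers grow with the domain and the capacity of a site vanishes under mesh refinement. Either effect defeats a fixed order.

Our constants are not optimized, and we do not claim that order two suffices on chains. Dirichlet boundary conditions and unmodified quartic growth are not covered. A natural next step is an importance-sampling scheme that estimates the moments to the required relative accuracy at polynomial cost.

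## Appendix A. Detailed proof of Lemma 3.2

Fix a small dyadic $\delta_0=\delta_0(W,D)$ and put $\delta=\max(h,\delta_0)$. Partition $\Lambda$ into blocks of side $\delta$, and let $\bar x_i$ be the average of $x$ over the block containing $i$. A *tile* is a cube made of $2^D$ blocks. It is *bad* unless all its block averages lie within $\eta/2$ of one well. Let $N_{\rm b}$ be the number of bad tiles, and set
$$n_a=(|x_a-\bar x_a|-\eta/4)_++(|x_a|-K-1)_+,\qquad N=gN_{\rm b}+\sum_{a\in\Lambda_0}n_a .$$

**Step 1: bad tiles.** The tiles form $2^D$ tilings of $\Lambda$. Fix one of them, let $\Pi$ average over its tiles, and let $E$ be the event that all its tiles are bad.

If $w$ is the well nearest to the average over a tile, then on that tile
$$|x_i-w|\le\operatorname{dist}(x_i,Z)+2|x_i-(\Pi x)_i| .$$
Since $W\ge c\operatorname{dist}(\cdot,Z)^2$, on $E$ we have $\int W(x)+\|x-\Pi x\|_2^2\ge c\ell^D$. Taking a convex combination with the bound from $W(u)\ge u^2/4-C$ gives
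$$\int W(x)+\|x-\Pi x\|_2^2\ge c_2(\ell^D+\|x\|_2^2)\quad\text{on }E.$$
For $\kappa\le1$, we thus have $V\ge\frac12(x,Q'x)+\kappa c_2\ell^D$ on $E$, where
$$Q'=-\Delta_h-2\kappa(I-\Pi)+2\kappa c_2 .$$
For a small constant $\kappa$, the Poincaré inequality on tiles gives $Q'\ge cQ$.

To bound the partition function from below, use $V(x+w)\le\frac12(x,(Q+K)x)$ for a well $w$. The operator $Q+K-Q'$ has norm at most $C$, so
$$\log\frac{\det(Q+K)}{\det Q'}\le C\operatorname{tr}Q^{-1}=Cg\ell^D .$$
Comparing the two Gaussian integrals gives $\rho(E)\le e^{(Cg-\kappa c_2\beta)\ell^D}\le e^{-c\beta\ell^D}$.

The measure $\rho$ has ferromagnetic nearest-neighbor interactions, so it is reflection positive in the planes between tiles. There is an even number of tiles in each direction, and badness is invariant under reflection. The chessboard estimate [13] then states that any $j$ given tiles of this tiling are all bad with probability at most $\rho(E)^{j(2\delta/\ell)^D}$. This is at most $e^{-2c_3\beta j}$ for a constant $c_3>0$.

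Summing over sets of tiles shows that the exponential moment of the number of bad tiles, at parameter $c_3\beta$, is at most $(1+e^{-c_3\beta})^d\le2$. Hölder's inequality over the tilings gives
$$\langle e^{c\beta N_{\rm b}}\rangle\le2.\tag{A.1}$$

**Step 2: deviations of anchors.** For neighboring sites $i,j$ we have $\|G_i-G_j\|_1\le Ch$. Indeed, $h^DG_i$ is the law of the walk at an independent exponential time. At a fixed time $t$ its coordinates are independent and unimodal on the cycle, with largest mass at most $Ch(1+t^{-1/2})$.

Let $\bar G_a$ be the average of $G_j$ over the block of $a$. Choose $\delta_0$ so that $K\|G_a-\bar G_a\|_1\le\eta/8$; the left side vanishes when $\delta=h$. Lemma 3.1 gives $\sum_aG_a\le Cg$. Also $\sum_a\bar G_a\le\max(s^{-D},\delta^{-D})\le Cg$. For $S\subset\Lambda_0$ and signs $\varsigma_a$, the vector $\zeta=\lambda\sum_{a\in S}\varsigma_a(G_a-\bar G_a)$ therefore satisfies $\|\zeta\|_Q^2\le C\lambda^2g|S|$. With $\lambda=c/g$, Lemma 2.3(a) yields
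$$\Big\langle\exp\Big(\beta\lambda\sum_{a\in S}\big[\varsigma_a(x_a-\bar x_a)-\eta/4\big]\Big)\Big\rangle\le e^{-\beta\lambda\eta|S|/16}.$$
Summing over $S$ and the signs gives
$$\Big\langle e^{\beta\lambda\sum_a(|x_a-\bar x_a|-\eta/4)_+}\Big\rangle\le(1+2e^{-\beta\lambda\eta/16})^d\le2 .$$
The same argument with $\zeta=\lambda\sum_{a\in S}\varsigma_aG_a$, for which $\|\zeta\|_1\le\lambda|S|$, treats $\sum_a(|x_a|-K-1)_+$. Together with (A.1) and Hölder's inequality, this proves $\langle e^{c\beta N/g}\rangle\le2$.

**Step 3: properties (i)–(iii).** Property (iii) is immediate. Call a site $i$ *clear* if no bad tile meets the sup-norm ball of radius one around $i$. All blocks meeting that ball then have averages within $\eta/2$ of a common well $w$. The sites that are not clear have volume at most $CN_{\rm b}$ and include at most $CgN_{\rm b}$ anchors. At most $4N/\eta$ anchors have $|x_a-\bar x_a|>\eta/2$. This proves (i).

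For a clear site $i$ and any anchor $a$,
$$|x_a-w|\le\eta+C\,\mathbf 1\{|a-i|_\infty>1\}+Cn_a .$$
The walk started at $i$ is killed or reaches $\Lambda_0$ after mean time $1-(H1)_i\le\epsilon$. Its mean squared displacement at that time is at most $2D\epsilon$. By Chebyshev's inequality,
$$|(Hx)_i-w|\le\eta+C'\epsilon+C\sum_ap_i(a)n_a,$$
where $C'$ does not depend on $\epsilon$. We require $C'\epsilon\le\eta$. Since $\int p_\cdot(a)\le1/g$, the last term exceeds $\eta$ only on a set of volume at most $CN/g$. This proves (ii). ∎

## Appendix B. Detailed proof of Lemma 5.1

**Part (a).** We rotate $X$ into $Y$ behind two moving fronts. Let $\kappa=1/40$, and let $|i_1|$ be the periodic distance of the first coordinate of $i$ from zero. For $0\le s\le\pi/2+\kappa\ell$, put
$$\theta_s(i)=\min\{\pi/2,\ (s-\kappa|i_1|)_+\},\qquad\psi_s=e^{-\mathrm i\theta_s}(X+\mathrm iY).$$
The real part of $\psi_s$ moves from $X$ to $Y$ with speed at most $\|\psi_s\|_2$.

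Fix $s$ and let $\Sigma=\{i:-\kappa h\le s-\kappa|i_1|\le\pi/2+\kappa h\}$. This set is a union of at most two slabs of bounded width. Its volume is at most $C\ell^{D-1}$. So is its capacity, as the test function $(1-\operatorname{dist}(\cdot,\Sigma))_+$ shows.

Rotations preserve Lebesgue measure and $W$ is even. Hence the density $\mathcal R$ of $\psi_s$ relative to $\rho\otimes\rho$ depends only on the restriction of $\psi=x+\mathrm iy$ to $\Sigma$. Expanding the change in energy gives
$$-\beta^{-1}\log\mathcal R=\Theta(x,y)-\Theta(y,x)+\mathrm{rem},\qquad\Theta(x,y)=h^{D-2}\sum_{j=i+he_1}\sin(\theta_s(j)-\theta_s(i))\,x_i(y_j-y_i).$$
The remainder collects the cosine terms and the change in $U$, and
$$|\Theta(x,y)|\le\kappa\|x\mathbf 1_\Sigma\|_2\|y\|_Q,\qquad|\mathrm{rem}|\le\kappa^2\|\psi\mathbf 1_\Sigma\|_2^2+C\operatorname{vol}(\Sigma).$$

The operator $\mathbf 1_\Sigma Q^{-1}\mathbf 1_\Sigma$ has norm at most one and trace $g\operatorname{vol}(\Sigma)$. Thus
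$$\mathbb E_\gamma\, e^{\beta\|x\mathbf 1_\Sigma\|_2^2/4}\le e^{g\operatorname{vol}(\Sigma)/2}.$$
Integrating $e^{\pm24\beta\Theta(x,y)}$ over $y\sim\gamma$ gives at most $e^{288\kappa^2\beta\|x\mathbf 1_\Sigma\|_2^2}$, and $288\kappa^2\le\frac14$. Hölder's inequality and $g\le\beta$ now give $\mathbb E_{\gamma\otimes\gamma}\mathcal R^8\le e^{C\beta\ell^{D-1}}$. Applying Lemma 2.2(c) in each variable gives $\mathbb E_{\rho\otimes\rho}\mathcal R^4\le e^{C\beta\ell^{D-1}}$.

Lemma 2.3(c), with $f=1$ and then $f=\|x\|_2$, gives $\langle\|x\|_2^4\rangle\le Cd^2$. For smooth $f$, and then by density, Hölder's inequality yields
$$\mathbb E|f(X)-f(Y)|\le\int\mathbb E\big[\|\nabla f(\operatorname{Re}\psi_s)\|_2\,\|\psi_s\|_2\big]\,\mathrm ds\le C\ell\sqrt{\beta d\,\mathcal E(f)}\;e^{C\beta\ell^{D-1}} .$$
Condition (LT) absorbs the polynomial factor.

**Part (b).** Let $\phi(x)$ be the mean of the block averages after each has been truncated to $[-1,1]$. Let $f_*$ be $\phi+\frac12$ truncated to $[0,1]$. The function $\phi$ is odd and $\ell^{-D/2}$-Lipschitz, so $f_*$ has the stated values on the two balls.

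Suppose $|\phi(x)|<\frac12$. Let $m_\pm$ be the fractions of blocks whose average is within $\eta/2$ of $\pm1$. Both are less than $0.9$. If both are less than $0.05$, most blocks lie in bad tiles. Otherwise, the edge-isoperimetric inequality on the torus of blocks gives at least $c\ell^{D-1}$ adjacent pairs that lie in bad tiles. In either case $N_{\rm b}\ge c\ell^{D-1}$.

By (A.1), $\rho(|\phi|<\frac12)\le2e^{-c\beta\ell^{D-1}}$. Hence $\mathcal E(f_*)\le\beta^{-1}\rho(|\phi|<\frac12)\le e^{-c\beta\ell^{D-1}}$. Symmetry gives $\langle f_*\rangle=\frac12$, and so $\operatorname{Var}(f_*)\ge\frac18$. ∎
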